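# Contraction rates for Bayesian inverse problems from relative prior mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a contraction theorem for linear inverse problems in which the prior mass near the true solution is divided by a centred small ball probability. It holds for every bounded operator, every basis and every prior. It improves on the known contraction lemmas when the prior has a component whose coefficients are independent Gaussian scale mixtures. For Gaussian, Laplace, Student and Cauchy priors we determine exactly the true solutions at which the posterior is consistent for all injective operators. At these solutions, priors with finite variance contract at least as fast as the corresponding Gaussian prior, whatever the operator. For severely ill-posed problems we obtain the sharp rate for $p$-exponential priors of every positive smoothness.

## 1. Introduction

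In an inverse problem one is given a map $G$ and data $y$, and looks for $u$ with $y=G(u)$. We study the linear statistical version

$$y=Gu+\frac1{\sqrt n}Z, \tag{1}$$

where $G:H_1\to H_2$ is a bounded linear operator between real separable Hilbert spaces and $Z$ is white noise on $H_2$. A prior $\mu$ on $H_1$ gives a posterior $\mu_n^y$; see [26]. We ask how fast $\mu_n^y$ concentrates around the element $u_0$ that generated the data.

For nonconjugate priors the general answers are the contraction lemma of Ray [23], its extension by Madhuresh, Vadlamani and Apte [21, Lemma 2.5], and the theorems in [13, 17]. They ask that a small ball around $Gu_0$ have prior mass at least $e^{-Cn\epsilon_n^2}$, and that badly approximable elements have a still smaller mass. This excludes coefficients with polynomial tails. In severely ill-posed problems it also forces the prior to be very smooth, truncated or rescaled.

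Our main result, Theorem 2.3, replaces $n\epsilon_n^2$ by the logarithm $\kappa_n$ of a *ratio* of prior masses. Under the usual prior mass condition one always has $\kappa_n\lesssim n\epsilon_n^2$, but $\kappa_n$ can be much smaller, and even bounded. No closeness between the basis of the prior and the singular basis of $G$ is required. For series priors with Gaussian mixture coefficients we deduce three results.

* The posterior is consistent at $u_0$ for every injective $G$ if and only if an explicit series $I(u_0)$ converges (Theorem 3.2). No moments are needed.
* If $I(u_0)<\infty$ and the coefficients have finite variance, the Gaussian rate holds for every $G$. For logistic and Student coefficients this rate is exact (Theorem 3.3).
* In severely ill-posed problems of order $\beta$, a $p$-exponential prior of smoothness $\delta>0$ has the sharp rate $(\log n)^{-(\gamma\wedge\delta)/\beta}$ over the corresponding ball of smoothness $\gamma$ (Theorem 3.5). This includes the heat equation with compactly supported wavelets.

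Section 2 contains the definitions, a discussion of earlier work and the main theorem. Section 3 contains the examples.

## 2. Consistency and contraction rates

### 2.1. Basic setup

Equation (1) means that we observe $y(a)=\langle Gu,a\rangle+n^{-1/2}Z(a)$ for $a\in H_2$, where $Z$ is the isonormal process. The posterior is

$$\mu_n^y(A)=\frac{\int_A\exp\big(n\,y(Gu)-\frac n2\|Gu\|^2\big)\,d\mu(u)}{\int_{H_1}\exp\big(n\,y(Gu)-\frac n2\|Gu\|^2\big)\,d\mu(u)}. \tag{2}$$

We write $\mathbb P_{u_0}$ and $\mathbb E_{u_0}$ when $u=u_0$ is fixed, and $\mathbb P_\mu$ and $\mathbb E_\mu$ when $u\sim\mu$ is independent of $Z$. A *linear estimator* is a finite sum $T=\sum_l y(a_l)b_l$ with $a_l\in H_2$ and $b_l\in H_1$. We write it as $T=Ry$, where $R:H_2\to H_1$ has finite rank.

Throughout, $\{\varphi_j\}$ is an orthonormal basis of $H_1$, $u_j=\langle u,\varphi_j\rangle$, and $P_k$ is the projection onto the span of $\varphi_1,\dots,\varphi_k$. The letter $N$, with or without indices, denotes a standard normal variable.

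### 2.2. Contraction rates in infinite dimensions

The posterior is *consistent* at $u_0$ if $\mathbb E_{u_0}\mu_n^y(\|u-u_0\|>t)\to0$ for every $t>0$. A sequence $\xi_n$ is a *contraction rate* if the same holds with $M_n\xi_n$ in place of $t$, for every $M_n\to\infty$.

**Example 2.1.** Let $H_1=\mathbb R^k$, let $G$ be injective, and let $\mu$ have a bounded, continuous, positive density $f$. Then
$$\int e^{-n\|G(u-u_0)\|^2/2}\,d\mu(u)\sim c_G\,n^{-k/2}f(u_0).$$
A lower bound $e^{-Cn\epsilon_n^2}$ on the prior mass therefore forces $n\epsilon_n^2\gtrsim\log n$. The factor $n^{-k/2}$ has nothing to do with $u_0$, and it cancels if we divide by the same integral at $0$. We shall justify this cancellation in infinite dimensions, where the corresponding factor is far smaller.

We now review earlier work. In [18, 19, 4] the prior is Gaussian and diagonal in the eigenbasis of $G^TG$, and sharp rates come from the explicit posterior. Gaussian priors that are not diagonal are treated under link conditions in [3, 22], and recently in [9].

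In [23], Ray adapts the testing method of [11] to general priors. In [21] his condition on the basis is weakened to *closeness*: each $\varphi_j$ equals $G^T\psi_j$ for some $\psi_j\in H_2$. Put $g_k=\sup_{|a|=1}\|\sum_{j\le k}a_j\psi_j\|^2$. Lemma 2.5 of [21] gives contraction within radius $M\xi_n$, for a large constant $M$, provided that

$$\mu(\|G(u-u_0)\|\le\epsilon_n)\ge e^{-Cn\epsilon_n^2},\qquad \mu(\|u-P_{k_n}u\|>C_2\xi_n)\le e^{-(C+4)n\epsilon_n^2}, \tag{3}$$

$$k_n\to\infty,\qquad k_n\lesssim n\epsilon_n^2,\qquad \epsilon_n\sqrt{g_{k_n}}\lesssim\xi_n,\qquad \|u_0-P_{k_n}u_0\|\lesssim\xi_n. \tag{4}$$

Closeness is replaced by a modulus of continuity in [17], and by Galerkin approximation in a smoothness scale in [13]. Both papers control the remaining prior mass as in (3). Laplace priors are studied by testing arguments in [2, 5]. Heavy tails are treated in [1], for diagonal models and for tempered posteriors.

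The cost of (3) is clearest when the singular values decay like $e^{-ck^\beta}$. For Gaussian coefficients of smoothness $\delta$, the rate in [23, Section 3] is $(\log n)^{-(\gamma\wedge(\delta-\beta/2))/\beta}$, and $\delta>\beta/2$ is required. A smoothness restriction also remains in [21]. It is avoided in [17] by truncating a Gaussian prior, and in [20] by rescaling one. The theorem below removes the loss without changing the prior.

### 2.3. Contraction theorem

**Assumption 2.2.** The prior $\mu$ is the law of $v+w$, where $v$ and $w$ are independent, $v$ has an arbitrary law $\pi$ on $H_1$, and
$$w=\sum_j\sigma_jN_j\varphi_j .$$
Here the variables $\sigma_j\ge0$ and $N_j$ are all independent, and $\sum_j\sigma_j^2<\infty$ almost surely. We call the law of $w$ $\nu$.

Every prior satisfies this with $w=0$, and one is free to choose the decomposition. Define

$$\kappa_n=\log\frac{\int e^{-n\|Gw\|^2/2}\,d\nu(w)}{\int e^{-n\|G(u-u_0)\|^2/2}\,d\mu(u)}. \tag{5}$$

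**Theorem 2.3 (Contraction theorem).** *Let $G$ be bounded and linear, and let Assumption 2.2 hold. For all $n$, all $u_0\in H_1$, all linear estimators $T$ and all $s,t>0$,*

$$\mathbb E_{u_0}\,\mu_n^y\big(\|u-T\|>5t\big)\le 2e^{\kappa_n}\,\mathbb P_\mu\big(\|u-T\|>t\big)^{1/2}, \tag{6}$$

*and hence*

$$\mathbb E_{u_0}\,\mu_n^y\big(\|u-u_0\|>s+5t\big)\le \mathbb P_{u_0}\big(\|T-u_0\|>s\big)+2e^{\kappa_n}\,\mathbb P_\mu\big(\|u-T\|>t\big)^{1/2}. \tag{7}$$

*In particular, $\xi_n$ is a contraction rate whenever there are linear estimators $T_n$ with*
$$\mathbb P_{u_0}(\|T_n-u_0\|>\xi_n)\to0\qquad\text{and}\qquad \mathbb P_\mu(\|T_n-u\|>\xi_n)=o(e^{-2\kappa_n}).$$

**Remark 2.4.** The numerator in (5) is at most one, so the first condition in (3) gives $\kappa_n\le(C+\frac12)n\epsilon_n^2$. The improvement is the presence of this numerator. The case $w=0$ corresponds to the earlier lemma (Remark 2.9). Since the bounds hold for each $n$, the prior may depend on $n$.

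A ratio of prior masses also occurs in [11, Theorem 2.4]. There it compares concentric sets around the truth and is accompanied by an entropy condition. Transferring a statement from $\mathbb P_\mu$ to $\mathbb P_{u_0}$ is a classical idea, developed systematically in [16]. The new step here is to normalise the marginal likelihood by that of $\nu$ centred at $u_0$. This normalisation is even and log-convex, so correlation inequalities apply.

We use four known inequalities. In the first two, $X$ is a centred Gaussian vector in a separable Hilbert space.

* **Anderson [6].** If $F\ge0$ is even and has convex superlevel sets, then $\mathbb EF(X+c)\le\mathbb EF(X)$ for all $c$. By conditioning, this extends to mixtures of centred Gaussians and to random $c$ independent of $X$.
* **Borell [8, Lemma 3.1].** If $\varepsilon=\mathbb P(\|X\|>t)<\frac12$, then $\mathbb P(\|X\|>rt)\le\varepsilon\big(\frac{\varepsilon}{1-\varepsilon}\big)^{(r-1)/2}$ for $r\ge1$.
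* **Hargé [14].** Let $Y$ be centred Gaussian in $\mathbb R^d$, and let the law of $\tilde Y$ have a log-concave density with respect to that of $Y$. Then $\mathbb E\Psi(\tilde Y-\mathbb E\tilde Y)\le\mathbb E\Psi(Y)$ for every convex $\Psi$.
* **Harris [15].** Two bounded measurable functions of independent real variables, one nonincreasing and the other nondecreasing, have nonpositive covariance. The case of countably many variables follows by martingale convergence.

We also note that, since $(x+s)^2\le2x^2+2s^2$,

$$\mathbb P(|N|>x)=\sqrt{2/\pi}\int_0^\infty e^{-(x+s)^2/2}\,ds\ge e^{-x^2}/\sqrt2\qquad(x\ge0). \tag{8}$$

**Proof of Theorem 2.3.** It suffices to prove (6). We first reduce to finitely many observations.

Choose an orthonormal basis of $H_2$ such that $T$ depends on finitely many coordinates of $y$. Keeping the first $d$ coordinates amounts to composing $G$ with a projection. For large $d$ this does not change $\mathbb P_\mu(\|u-T\|>t)$, and the corresponding values of (5) converge to $\kappa_n$ by dominated convergence. By martingale convergence, the posterior probability of $\{\|u-T\|>5t\}$ given $d$ coordinates converges $\mathbb P_\mu$-almost surely to the one given $y$. The laws of $y$ for different $u$ are equivalent by the Cameron–Martin theorem, so the convergence also holds $\mathbb P_{u_0}$-almost surely. We may therefore assume that $H_2=\mathbb R^d$.

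Put
$$B=\sqrt n\,G,\qquad b=Bu_0,\qquad Y=\sqrt n\,y,\qquad Y_0=Bw+Z.$$
Let $f_0$, $f_\nu$ and $f_\mu$ be the densities of $Z$, of $Y_0$, and of $Y$ under $\mathbb P_\mu$. Define
$$F(z)=\frac{f_0(z)}{f_\nu(z)},\qquad D(z)=\frac{f_\mu(b+z)}{f_\nu(z)}.$$
The function $1/F(z)=\int e^{\langle z,Bw\rangle-|Bw|^2/2}\,d\nu$ is finite and even, and it is log-convex by Hölder's inequality. Thus $F$ is positive, even and log-concave, and is bounded by $F(0)$. Moreover
$$\mathbb EF(Y_0)=\int f_0=1,\qquad D(0)=e^{-\kappa_n}.$$

The first claim has the form of the lattice inequality of Regev and Stephens-Davidowitz [24]. We prove it by Ginibre's device of duplicating the variables [12].

**Claim 2.5.** *For all $z,c\in\mathbb R^d$,*
$$f_\nu(z+c)\,f_\nu(z-c)\,f_\nu(0)^2\ge f_\nu(z)^2f_\nu(c)^2 .$$

*Proof.* Let $w'$ be an independent copy of $w$, with scales $\sigma_j'$, and put $S=w+w'$ and $\Delta=w-w'$. We show that $S$ and $\Delta$ can be realised as conditionally independent and identically distributed.

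Given the scales, $(S_j,\Delta_j)$ is centred Gaussian with both variances $\sigma_j^2+\sigma_j'^2$ and covariance $\sigma_j^2-\sigma_j'^2$. Its unconditional law is invariant under a sign change of either entry. This follows from the maps $(w_j,w_j')\mapsto\pm(w_j',w_j)$. So we may multiply the two entries by independent uniform signs $\varepsilon_j,\varepsilon_j'$, after which the sign of the covariance is immaterial. Hence $(S_j,\Delta_j)$ has the law of
$$\big(\varepsilon_j(a_jN_{j0}+a_j'N_{j1}),\ \varepsilon_j'(a_jN_{j0}+a_j'N_{j2})\big),\qquad a_j^2=|\sigma_j^2-\sigma_j'^2|,\quad a_j'^2=2\min(\sigma_j^2,\sigma_j'^2).$$
These pairs are independent in $j$. In this realisation $S$ and $\Delta$ are independent and identically distributed given the $\sigma$-field $\mathcal G$ generated by all $\sigma_j,\sigma_j',N_{j0}$.

Let $\chi(x)=(2\pi)^{-d/2}e^{-|x|^2/4}$ and $H(x)=\mathbb E[\chi(x-BS)\mid\mathcal G]$. The parallelogram law gives $f_0(x)f_0(x')=\chi(x+x')\chi(x-x')$. Therefore
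$$f_\nu(z)f_\nu(c)=\mathbb E\big[\chi(z+c-BS)\,\chi(z-c-B\Delta)\big]=\mathbb E\big[H(z+c)H(z-c)\big].$$
Taking $c=0$ shows that $\mathbb EH(x)^2=f_\nu(x)f_\nu(0)$. The claim now follows from the Cauchy–Schwarz inequality. ∎

**Claim 2.6.** $\mathbb E[1/D(Z)]\le e^{2\kappa_n}$.

*Proof.* Put $c_v=b-Bv$. Since $f_\nu$ is even,
$$D(\pm z)=\int\frac{f_\nu(z\pm c_v)}{f_\nu(z)}\,d\pi(v).$$
By the Cauchy–Schwarz inequality and Claim 2.5,
$$\sqrt{D(z)D(-z)}\ge\int\frac{f_\nu(c_v)}{f_\nu(0)}\,d\pi(v)=e^{-\kappa_n}.$$
Thus $1/D(Z)\le e^{2\kappa_n}D(-Z)$. By Anderson's inequality,
$$\mathbb ED(-Z)=\iint F(z)f_\nu(z-c_v)\,dz\,d\pi(v)=\int\mathbb EF(Y_0+c_v)\,d\pi(v)\le1. \qquad ∎$$

Next we need a correlation inequality that is uniform over translates of $F$.

**Claim 2.7.** *Let $(X,W)$ be a centred Gaussian vector in $H_1\times\mathbb R^d$, where $W$ has invertible covariance $\Gamma$. Then for all $c\in\mathbb R^d$,*
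$$\mathbb E\big[1_{\{\|X\|>4t\}}F(W+c)\big]\le4\,\mathbb P(\|X\|>t)\,\mathbb EF(W).$$

*Proof.* Put $\varepsilon=\mathbb P(\|X\|>t)$ and $M(c)=\mathbb EF(W+c)$. Anderson's inequality gives $M(c)\le M(0)$, so we may assume $\varepsilon<\frac14$. Write $X=LW+X'$, with $L$ linear and $X'$ independent of $W$. Let $\tilde{\mathbb P}$ have density $F(W+c)/M(c)$ with respect to $\mathbb P$, and put $m=\tilde{\mathbb E}W$.

Suppose first that $\|Lm\|\le2t$. Apply Hargé's inequality to the convex function $\Psi(x)=\mathbb E(\|Lx+X'\|-t)_+$, and then Borell's inequality:
$$\tilde{\mathbb E}(\|X-Lm\|-t)_+\le\mathbb E(\|X\|-t)_+\le t\varepsilon\int_1^\infty3^{-(r-1)/2}\,dr\le2t\varepsilon .$$
Hence $\tilde{\mathbb P}(\|X\|>4t)\le\tilde{\mathbb P}(\|X-Lm\|>2t)\le2\varepsilon$. Multiplying by $M(c)\le M(0)$ proves the claim in this case.

Suppose now that $\|Lm\|>2t$, and put $r^2=m^T\Gamma^{-1}m$. By the Gaussian shift formula and Jensen's inequality,
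$$M(0)\ge M(c+m)=M(c)\,\tilde{\mathbb E}\exp\big(m^T\Gamma^{-1}W-r^2/2\big)\ge M(c)\,e^{r^2/2}.$$
For the unit vector $a=Lm/\|Lm\|$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\langle a,X\rangle\ge\operatorname{Var}\langle a,LW\rangle\ge\langle a,Lm\rangle^2/r^2>4t^2/r^2 .$$
By (8), $\varepsilon\ge\mathbb P(|N|>r/2)\ge e^{-r^2/4}/\sqrt2$. Thus $M(c)\le\sqrt2\,\varepsilon M(0)$, which again proves the claim. ∎

Let $\Pi(z)$ be the posterior probability of $\{\|u-T\|>5t\}$ when $Y=b+z$. We pass from Gaussians to mixtures by monotonicity in the scales, as Eskenazis, Nayar and Tkocz [10] do for the Gaussian correlation inequality.

**Claim 2.8.** $\mathbb E[D(Z)\Pi(Z)]\le4\,\mathbb P_\mu(\|u-T\|>t)$.

*Proof.* Write $T=\tilde RY$. Under $\mathbb P_\mu$ we have $Y=Y_0+Bv$ and $u-T=x_v+X$, where
$$x_v=v-\tilde RBv,\qquad X=w-\tilde RY_0 .$$
Since $f_0(z)D(z)=F(z)f_\mu(b+z)$, the definition of the posterior gives
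$$\mathbb E[D(Z)\Pi(Z)]=\mathbb E_\mu\big[1_{\{\|u-T\|>5t\}}F(Y-b)\big]=\int\mathbb E\big[1_{\{\|x_v+X\|>5t\}}F(Y_0-c_v)\big]\,d\pi(v).$$
It suffices to bound the integrand by $4\,\mathbb P(\|x_v+X\|>t)$ for each fixed $v$.

If $\|x_v\|>t$, then $\mathbb P(\|x_v+X\|>t)\ge\frac12$ because $X$ is symmetric. The integrand is at most $\mathbb EF(Y_0)=1$, so the bound holds.

Now let $\|x_v\|\le t$. Given $\sigma=(\sigma_j)$, the pair $(X,Y_0)$ is centred Gaussian and $\operatorname{Cov}Y_0\ge I$. Put
$$\varepsilon_\sigma=\mathbb P(\|X\|>t\mid\sigma),\qquad M_\sigma=\mathbb E[F(Y_0)\mid\sigma].$$
Increasing the $\sigma_j$ adds an independent Gaussian vector to $(X,Y_0)$. By Anderson's inequality, $\varepsilon_\sigma$ is therefore nondecreasing and $M_\sigma$ is nonincreasing in $\sigma$. This remains true if we set $\varepsilon_\sigma=1$ and $M_\sigma=0$ when $\sum\sigma_j^2=\infty$. By Claim 2.7 and the inequalities of Harris and Anderson, the integrand is at most
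$$4\,\mathbb E[\varepsilon_\sigma M_\sigma]\le4\,\mathbb P(\|X\|>t)\,\mathbb EF(Y_0)\le4\,\mathbb P(\|x_v+X\|>t). \qquad ∎$$

The left side of (6) equals $\mathbb E\Pi(Z)$. Since $\Pi\le1$,
$$\mathbb E\Pi(Z)\le\mathbb E\sqrt{\Pi(Z)}\le\big(\mathbb E[1/D(Z)]\big)^{1/2}\big(\mathbb E[D(Z)\Pi(Z)]\big)^{1/2}.$$
Claims 2.6 and 2.8 complete the proof of Theorem 2.3. ∎

**Remark 2.9.** The case $w=0$ recovers [21, Lemma 2.5], including the constant $C+4$. Assume (3) and (4), and take $T=\sum_{j\le k_n}y(\psi_j)\varphi_j$. By Gaussian concentration, $\|T-P_{k_n}u\|\le\sqrt{g_{k_n}/n}\,(\sqrt{k_n}+\sqrt{2x})$ except with probability $e^{-x}$. So if $t$ is a large multiple of $\xi_n$, then
$$\mathbb P_\mu(\|u-T\|>t)\le2e^{-(C+4)n\epsilon_n^2},\qquad\mathbb P_{u_0}(\|T-u_0\|>t)\to0 .$$
Jensen's inequality on the ball in (3) gives $D(Z)\ge e^{-(C+1/2)n\epsilon_n^2+\langle Z,m\rangle}$ for a fixed $m$ with $|m|\le\sqrt n\,\epsilon_n$. Thus $D(Z)\ge e^{-(C+1)n\epsilon_n^2}$ except with probability $e^{-n\epsilon_n^2/8}$. Claim 2.8 then bounds the left side of (6) by $e^{-n\epsilon_n^2/8}+8e^{-3n\epsilon_n^2}$, uniformly in $d$.

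## 3. Examples: Gaussian mixture priors

We now take $v=0$ and let $\mu$ be the law of
$$u=\sum_j\lambda_j\eta_j\varphi_j .$$
Here $\lambda_j>0$, the series converges almost surely in $H_1$, and the $\eta_j$ are independent copies of $\sigma N$, with $\sigma>0$ independent of $N$ and $\mathbb E\sigma^{-1}<\infty$. Write the density of $\eta_j$ as $q=q(0)e^{-V}$. This class contains the logistic law, all Student laws including the Cauchy law, and the $p$-exponential laws $V(x)=|x|^p$ with $0<p\le2$; see [7, 10].

The function $V$ is continuous and even, vanishes at $0$, and increases strictly to infinity on $[0,\infty)$. By Hölder's inequality it is a concave function of $x^2$. Therefore

$$V(x+h)+V(x-h)\le2V(x)+2V(h),\qquad V(\tau x)\ge\tau^2V(x)\quad(0\le\tau\le1). \tag{9}$$

Let $\Lambda\varphi_j=\lambda_j\varphi_j$. Convergence of the series implies $\sum\lambda_j^2<\infty$. Define
$$I(h)=\sum_jV(h_j/\lambda_j),$$
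$$s_j=\sup\Big\{h_j:\ I(h)+\tfrac n2\|Gh\|^2<1\Big\},\qquad \omega_n^2=\sum_js_j^2 .$$
Note that $0<s_j\lesssim\lambda_j$. By (9), $\|\Lambda^{-1}h\|$ is bounded in terms of $q$ and $I(h)$.

Part (a) of the next claim is a form of the shifted ball inequality known for Gaussian and $p$-exponential priors [28, 2]. In the language of those papers, $\kappa_n$ is controlled by the decentering term of the concentration function alone. Part (b) will show that our rates are sharp.

**Claim 3.1.** *For every $G$, $n$ and $u_0$:*

*(a) $\kappa_n\le\inf_h\big\{I(h)+\frac n2\|G(u_0-h)\|^2\big\}\le I(u_0)$.*

*(b) $\mathbb E_{u_0}\mu_n^y(\|u-u_0\|\le\varepsilon\omega_n)\le8\varepsilon$ for all $\varepsilon>0$.*

*Proof.* Since $I(P_mh)\le I(h)$ and $GP_mh\to Gh$, it is enough in both parts to use $h$ with finitely many nonzero coordinates. For such $h$ let
$$\ell_h(u)=\prod_j\frac{q((u_j+h_j)/\lambda_j)}{q(u_j/\lambda_j)} .$$
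Then $\int f\,d\mu=\int f(u+h)\ell_h(u)\,d\mu(u)$, and (9) gives $\sqrt{\ell_h\ell_{-h}}\ge e^{-I(h)}$.

(a) Put $r=G(u_0-h)$. Since $\mu$ is symmetric, the denominator in (5) equals
$$\frac12\int\Big(e^{-n\|Gu-r\|^2/2}\ell_h+e^{-n\|Gu+r\|^2/2}\ell_{-h}\Big)d\mu\ \ge\ e^{-I(h)-n\|r\|^2/2}\int e^{-n\|Gu\|^2/2}\,d\mu,$$
by the inequality of arithmetic and geometric means.

(b) As in the proof of Theorem 2.3 we may take $H_2=\mathbb R^d$, since composing $G$ with a projection can only increase the $s_j$. The likelihood $\mathcal L$ in (2) satisfies $\mathcal L(u+h)\mathcal L(u-h)=\mathcal L(u)^2e^{-n\|Gh\|^2}$. If $I(h)+\frac n2\|Gh\|^2<1$, the argument of (a) therefore gives
$$\mu_n^y(A+\tau h)+\mu_n^y(A-\tau h)\ge\tfrac2e\,\mu_n^y(A)\qquad(0\le\tau\le1)$$
for every Borel set $A$.

Take $A_j=\{|u_j-u_{0,j}|\le2\varepsilon s_j\}$ and $h_j>0$. By Fubini's theorem, $\int_{-1}^1\mu_n^y(A_j+\tau h)\,d\tau\le4\varepsilon s_j/h_j$. Letting $h_j\to s_j$ gives $\mu_n^y(A_j)\le2e\varepsilon$.

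If $\|u-u_0\|\le\varepsilon\omega_n$, then $\sum_js_j^21_{A_j}(u)\ge\frac34\omega_n^2$. By Markov's inequality this has posterior probability at most $\frac83e\varepsilon\le8\varepsilon$. ∎

### 3.1. Consistency for all operators

For the converse in the next theorem we assume that, for some $c>0$,

$$V(2x)-V(x)\ge c\min(V(x),1)\qquad(x\in\mathbb R). \tag{10}$$

This is clear for $V=|x|^p$. It holds for the logistic and Student laws because $V(x)/x^2$ has a positive limit at $0$ and $\liminf_{x\to\infty}(V(2x)-V(x))>0$.

**Theorem 3.2.** *If $I(u_0)<\infty$, the posterior is consistent at $u_0$ for every bounded injective $G$. If $I(u_0)=\infty$ and (10) holds, there is a compact injective $G:H_1\to H_1$ for which it is inconsistent at $u_0$.*

*Proof.* Let $I(u_0)<\infty$ and let $G$ be injective. The range of $G^T$ is dense, so for each $m$ there are $a_1,\dots,a_m\in H_2$ with $\|G^Ta_j-\varphi_j\|\le1/m$. Put $R_my=\sum_{j\le m}y(a_j)\varphi_j$. Then $\|R_mG-P_m\|\le m^{-1/2}$, so $R_mGu\to u$ for every $u$. For fixed $m$, inequality (7) and Claim 3.1(a) give
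$$\limsup_n\mathbb E_{u_0}\mu_n^y(\|u-u_0\|>6t)\le1_{\{\|u_0-R_mGu_0\|\ge t\}}+2e^{I(u_0)}\mu(\|u-R_mGu\|\ge t)^{1/2}.$$
The right side tends to $0$ as $m\to\infty$.

Now let $I(u_0)=\infty$ and put $\theta_i=u_{0,i}/\lambda_i$. By (9) and (10),

$$\sum_i\big[V(\theta_i/2)-V(\theta_i/4)\big]\ge c\sum_i\min\big(V(\theta_i)/16,\,1\big)=\infty. \tag{11}$$

We split the indices into consecutive finite blocks. Suppose that the $m$th block starts at $a$. For $b>a$ and $\tau>0$, consider the invertible operator
$$B_mh=\tau^{-1}h_a\varphi_a+\tau\sum_{a<i\le b}(h_i+u_{0,i}h_a)\varphi_i$$
on the span of $\varphi_a,\dots,\varphi_b$, observed in standard Gaussian noise. With $h=u-u_0$, use the coordinates $s=h_a$ and $x_i=\tau(h_i+u_{0,i}h_a)$. The posterior density on this block is proportional to
$$q\Big(\theta_a+\frac s{\lambda_a}\Big)\,e^{Z_as/\tau-s^2/(2\tau^2)}\prod_{a<i\le b}q\Big((1-s)\theta_i+\frac{x_i}{\tau\lambda_i}\Big)\,e^{Z_ix_i-x_i^2/2}.$$

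Let $\tau\to\infty$. By dominated convergence, for every value of $Z$, the ratio of the posterior masses of $\{|s|\le\frac12\}$ and $\{\frac34\le s\le1\}$ tends to
$$\frac{\int_{-1/2}^{1/2}q(\theta_a+s/\lambda_a)\prod_iq((1-s)\theta_i)\,ds}{\int_{3/4}^{1}q(\theta_a+s/\lambda_a)\prod_iq((1-s)\theta_i)\,ds}\le C_a\exp\Big(-\sum_{a<i\le b}\big[V(\theta_i/2)-V(\theta_i/4)\big]\Big),$$
where $C_a$ does not depend on $b$. By (11) we can choose first $b$ and then $\tau$ so that the expected posterior mass of $\{|s|\le\frac12\}$ is less than $1/m$. The next block starts at $b+1$.

Choose increasing integers $n_m\ge m^2\|B_m\|^2$ and set $G=\bigoplus_mn_m^{-1/2}B_m$. This operator is compact and injective. The posterior factorises over the blocks, and for $n=n_m$ its $m$th factor is the one just studied. Hence $\mathbb E_{u_0}\mu_{n_m}^y(\|u-u_0\|\le\frac12)<1/m$. ∎

For Gaussian, logistic and Student priors the criterion is $\sum(u_{0,j}/\lambda_j)^2<\infty$. For Laplace priors it is $\sum|u_{0,j}|/\lambda_j<\infty$.

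### 3.2. The exact rate for all operators

Put
$$A=n\Lambda G^TG\Lambda,\qquad\Sigma=\Lambda(I+A)^{-1}\Lambda,\qquad r_n^2=\operatorname{tr}\Sigma .$$
Thus $r_n^2$ is the Bayes risk of the Gaussian prior $N(0,\Lambda^2)$.

**Theorem 3.3.** *Let $\mathbb E\eta_1^2<\infty$ and $I(u_0)<\infty$. There is a constant $C$, depending only on $q$ and $I(u_0)$, such that for every bounded $G$, every $n$ and every $M\ge1$,*
$$\mathbb E_{u_0}\mu_n^y(\|u-u_0\|>Mr_n)\le C/M .$$
*If also $V(x)\le Kx^2/2$ for some $K\ge1$, as for the Gaussian, logistic and Student laws, then*
$$\mathbb E_{u_0}\mu_n^y(\|u-u_0\|\le r_n/M)\le8\sqrt K/M .$$

*Proof.* The operator $R=n\Sigma G^T$ satisfies
$$(I-RG)\Lambda=\Lambda(I+A)^{-1},\qquad RR^T/n=\Lambda A(I+A)^{-2}\Lambda .$$
Hence $\|(I-RG)\Lambda\|_{HS}^2+\|R\|_{HS}^2/n=r_n^2$. Replace $R$ by a finite rank approximation for which this sum is at most $2r_n^2$, and let $T=Ry$. Then
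$$\mathbb E_\mu\|u-T\|^2\le2(1+\mathbb E\eta_1^2)\,r_n^2,\qquad\mathbb E_{u_0}\|T-u_0\|^2\le2(1+\|\Lambda^{-1}u_0\|^2)\,r_n^2 .$$
The first assertion follows from (7) with $s=t=Mr_n/6$, Chebyshev's inequality and $\kappa_n\le I(u_0)$.

For the second, let $\Sigma_{jj}=\langle\Sigma\varphi_j,\varphi_j\rangle$ and $h=\Sigma\varphi_j/\sqrt{K\Sigma_{jj}}$. Then $\|\Lambda^{-1}h\|^2+n\|Gh\|^2=1/K$, so $I(h)+\frac n2\|Gh\|^2\le\frac12$. This gives $s_j^2\ge\Sigma_{jj}/K$ and $\omega_n\ge r_n/\sqrt K$. Now apply Claim 3.1(b). ∎

For example, take $\lambda_j=j^{-1/2-\delta}$ and a mildly ill-posed problem with $g_k\lesssim k^{2\alpha}$. The Gaussian Bayes risk is at most the risk of the estimator in Remark 2.9, so
$$r_n^2\lesssim\inf_k\big(k^{-2\delta}+kg_k/n\big)\lesssim n^{-2\delta/(2\alpha+2\delta+1)}.$$
When $\sum j^{1+2\delta}u_{0,j}^2<\infty$, every Student prior with more than two degrees of freedom therefore attains the rate of the diagonal Gaussian prior in [18]. This is the rate of the prior, which is slower than the minimax rate for such $u_0$. Conditions (3) and (4) cannot hold for these priors with any $\xi_n\to0$, since $\mu(\|u-P_ku\|>1)\ge\mathbb P(\lambda_{k+1}|\eta_1|>1)$ decays only polynomially in $k$.

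### 3.3. Severely ill-posed problems

We now allow $I(u_0)=\infty$. Let $V(x)=|x|^p$ with $0<p\le2$, and let $\lambda_j=j^{-1/2-\delta}$ with $\delta>0$. Put
$$|u|_s=\Big(\sum_j|j^su_j|^p\Big)^{1/p},$$
so that $I(h)=|h|_{\delta+1/2}^p$. For $p=2$ this is the Sobolev norm of order $s$. Fix $\gamma>0$ and write $\gamma'=\gamma\wedge\delta$. Below, $c$ and $C$ are positive constants that may change from line to line.

**Assumption 3.4.** There are $\beta>0$ and finite rank operators $R_k$, $k\ge1$, such that $\Phi_k=R_kG$ satisfies:

1. $\|R_k\|_{HS}\le Ce^{Ck^\beta}$ and $\|G(I-\Phi_k)\|\le Ce^{-ck^\beta}$;
2. $\|u-\Phi_ku\|^2\le C\sum_j\min(1,j/k)^{2\delta+1}u_j^2$;
3. $|\Phi_ku|_s\le Ck^{s-\gamma'}|u|_{\gamma'}$ for $s=\gamma'$ and $s=\delta+\frac12$.

This holds in the following two situations.

*Close bases.* Suppose that $g_k\le Ce^{Ck^\beta}$ and $\|G(I-P_k)\|\le Ce^{-ck^\beta}$. Take the estimator of Remark 2.9, so that $\Phi_k=P_k$. Conditions 1–3 are then immediate. This covers the severely ill-posed problems of [21, 23] in the singular basis, and deconvolution with Meyer wavelets.

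*Bases that need not be close.* Let $G$ be a convolution on the circle whose Fourier multipliers satisfy $ce^{-C|l|^\beta}\le|\rho_l|\le Ce^{-c|l|^\beta}$. The heat equation has $\beta=2$. Let $\{\varphi_j\}$ be a periodised wavelet basis ordered by level. If it is sufficiently regular, depending on $\delta$ and $p$, it characterises $H^{\delta+1/2}$, and $|\cdot|_s$ is equivalent to the quasi-norm of $B^{s+1/p-1/2}_{pp}$ for both values of $s$ [27, Section 1.3].

Take a smooth even $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $R_k$ have multipliers $\chi(l/k)/\rho_l$. Condition 1 is clear. Condition 2 follows from
$$\|u-\Phi_ku\|\le Ck^{-\delta-1/2}\|P_ku\|_{H^{\delta+1/2}}+\|u-P_ku\| .$$
Condition 3 holds because the multipliers $\chi(\cdot/k)$ are uniformly bounded on periodic Besov spaces [25, Chapter 3] and $\Phi_ku$ has no frequencies above $2k$. For Daubechies wavelets and $\beta\ge1$ the closeness condition of [21] fails, since the range of $G^T$ consists of analytic functions.

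**Theorem 3.5.** *Let Assumption 3.4 hold and put $\xi_n=(\log n)^{-(\gamma\wedge\delta)/\beta}$. For each $L>0$ there is $M$ such that*
$$\sup_{|u_0|_\gamma\le L}\mathbb E_{u_0}\mu_n^y(\|u-u_0\|>M\xi_n)\to0 .$$
*This fails if $\xi_n$ is replaced by any sequence that is $o(\xi_n)$. For every $\delta\ge\gamma$, the rate $\xi_n$ is minimax over this ball.*

*Proof.* By condition 1 we can choose integers $k$ and $m$, both of order $(\log n)^{1/\beta}$, with
$$\|R_k\|_{HS}\le Cn^{1/4},\qquad\|G(I-\Phi_m)\|\le C/n .$$
Let $T=R_ky$. Claim 3.1(a) with $h=\Phi_mu_0$, together with condition 3, gives
$$3\kappa_n\le x_n:=Ck^{p(\delta+1/2-\gamma')},$$
uniformly over the ball. Note that $x_n\to\infty$.

Put $a_j=\max(j,k)^{-\delta-1/2}$. By condition 2, $\|u-\Phi_ku\|^2\le C\sum a_j^2\eta_j^2$ under the prior. We claim that for $x>0$,

$$\mathbb P\Big(\big(\textstyle\sum_ja_j^2\eta_j^2\big)^{1/2}>C\big(k^{-\delta}+k^{-\delta-1/2}x^{1/p}\big)\Big)\le e^{-x}. \tag{12}$$

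Indeed, $\mathbb P(|\eta_1|>x)\le Ce^{-x^p/2}$, so by (8) there is a coupling with independent $N_j$ such that $|\eta_j|\le C(1+|N_j|^{2/p})$. Let $r=4/p\ge2$. The function $(\sum a_j^2|N_j|^r)^{1/r}$ has mean at most $C(\sum a_j^2)^{1/r}$ and Euclidean Lipschitz constant at most $\max_ja_j^{2/r}$. Since $\sum a_j^2\le Ck^{-2\delta}$, Gaussian concentration gives (12).

Gaussian concentration also bounds the noise $\|R_kZ\|/\sqrt n$ by $Cn^{-1/4}(1+\sqrt{2x_n})=o(k^{-\gamma'})$, except with probability $e^{-x_n}$. Taking $x=x_n$ in (12), we obtain
$$\mathbb P_\mu(\|u-T\|>Ck^{-\gamma'})\le2e^{-x_n}.$$
By condition 2 and $p\le2$,
$$\|u_0-\Phi_ku_0\|\le Ck^{-\gamma'}\Big(\sum_jj^{2\gamma'}u_{0,j}^2\Big)^{1/2}\le CLk^{-\gamma'} .$$
So, with $s=t$ a large multiple of $k^{-\gamma'}\asymp\xi_n$, the right side of (7) is at most $e^{-x_n}+2\sqrt2\,e^{-x_n/6}\to0$. This proves the upper bound.

For sharpness put $z_j=\varphi_j-\Phi_m\varphi_j$. By condition 3, if $C'$ is large and $j\ge C'm$, then
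$$|\Phi_m\varphi_j|_{\delta+1/2}\le Cm^{\delta+1/2-\gamma'}j^{\gamma'}\le\tfrac12j^{\delta+1/2}.$$
For these $j$ we therefore have
$$\langle z_j,\varphi_j\rangle\ge\tfrac12,\qquad |z_j|_s\le Cj^s\quad\big(s=\gamma',\ \delta+\tfrac12\big),\qquad\|Gz_j\|\le C/n .$$
Taking $h=c\lambda_jz_j$ with small $c$ shows that $s_j\ge c\lambda_j/2$. Hence $\omega_n\gtrsim m^{-\delta}$, and Claim 3.1(b) excludes a faster rate when $\gamma\ge\delta$.

When $\gamma\le\delta$, take $j=\lceil C'm\rceil$ and $u_1=cj^{-\gamma}z_j$ with small $c$. Both $0$ and $u_1$ lie in the ball, and $\|u_1\|\gtrsim\xi_n$. The total variation distance between the two laws of $y$ is at most $\sqrt n\|Gu_1\|\to0$. So neither a posterior nor an estimator can converge at a rate $o(\xi_n)$ at both points. The estimator $T$ attains $\xi_n$, so this rate is minimax. ∎

**Remark 3.6.** The component $v$ in Assumption 2.2 permits asymmetric, multimodal and dependent coefficients. Take $p=2$ and close bases, and add to the prior an independent $v=\sum\lambda_j\zeta_j\varphi_j$, where the $\zeta_j\in[-1,1]$ have any joint law. Apply Claim 3.1(a) at $u_0-v$ with $h=P_m(u_0-v)$ and integrate over $v$ in (5). This gives $\kappa_n\le C(k^{2\delta+1-2\gamma'}+k)\le Ck^{2\delta+1-2\gamma'}$. Also $\|v-P_kv\|\le Ck^{-\delta}$. The upper bound in Theorem 3.5 therefore holds for this prior, with the same proof.

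## References

[1] S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.*, 52, 2024.

[2] S. Agapiou, M. Dashti, and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli*, 27, 2021.

[3] S. Agapiou, S. Larsson, and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.*, 123, 2013.

[4] S. Agapiou, A. M. Stuart, and Y.-X. Zhang. Bayesian posterior contraction rates for linear severely ill-posed inverse problems. *J. Inverse Ill-Posed Probl.*, 22, 2014.

[5] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30, 2024.

[6] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

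[7] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B*, 36, 1974.

[8] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

[9] E. Dolera, S. Favaro, and M. Giordano. Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130, 2026.

[10] A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*, 46, 2018.

[11] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28, 2000.

[12] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 16, 1970.

[13] S. Gugushvili, A. W. van der Vaart, and D. Yan. Bayesian linear inverse problems in regularity scales. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56, 2020.

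[14] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 130, 2004.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[16] B. J. K. Kleijn. Frequentist validity of Bayesian limits. *Ann. Statist.*, 49, 2021.

[17] B. Knapik and J.-B. Salomond. A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli*, 24, 2018.

[18] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 39, 2011.

[19] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian recovery of the initial condition for the heat equation. *Comm. Statist. Theory Methods*, 42, 2013.

[20] Madhuresh. Some results on contraction rates for Bayesian inverse problems. arXiv:1412.8016.

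[21] Madhuresh, S. Vadlamani, and A. Apte. Contraction rates for Bayesian inverse problems. Preprint.

[22] P. Mathé. Bayesian inverse problems with non-commuting operators. *Math. Comp.*, 88, 2019.

[23] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7, 2013.

[24] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 31, 2017.

[25] H.-J. Schmeisser and H. Triebel. *Topics in Fourier Analysis and Function Spaces*. Wiley, 1987.

[26] A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numer.*, 19, 2010.

[27] H. Triebel. *Function Spaces and Wavelets on Domains*. European Mathematical Society, 2008.

[28] A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36, 2008.
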